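\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\condition}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{A Direct Convergence Proof for MAXQ-Q Learning\\ with State Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dietterich showed that the MAXQ-Q algorithm for hierarchical
reinforcement learning converges to a recursively optimal policy under
five kinds of state abstraction. His argument, however, rests on a
general theorem about stochastic approximation of weighted max norm
contractions. In this paper, we give a short proof that needs neither
this theorem nor a weighted norm. We show that the limiting error in a
state is at most the expected limiting error after one more subtask
call. Discounting or termination then forces the error to be zero. The
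only results taken for granted are the Bellman equation and the
convergence of $L^2$-bounded martingales. The same argument shows that
the assumption of bounded estimates can be dropped.
\end{abstract}

\section{Introduction}

Convergence proofs in reinforcement learning usually follow one plan.
The update is written as a contraction plus noise, and a theorem on
asynchronous stochastic approximation does the rest \cite{jjs,tsi,bt}.
This is how Dietterich established the convergence of MAXQ-Q with state
abstraction. His proof, sketched in \cite[Theorem~2]{d99} and developed
in \cite{d00}, is the only one we know. It takes a weighted max norm in
which the Bellman operator contracts and transfers the contraction to
the completion function. It then treats the changing behavior of the
children as a vanishing perturbation and invokes Proposition~4.5 of
Bertsekas and Tsitsiklis \cite{bt}. A second argument brings in the
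abstractions. Recent work on a different hierarchical algorithm, Feudal
Q-learning, also relies on general theory, in that case for two time
scales \cite{mi}.

More elementary arguments exist for flat, discounted Q learning. Watkins
and Dayan \cite{wd}, and later Regehr and Ayoub \cite{ra}, regard a
table entry as a weighted average over past transitions.
Szepesv\'ari and Littman \cite{sl} and Kara and Y\"uksel \cite{ky}
likewise deduce convergence from the behavior of simple averages. These
arguments still finish with a contraction, and they do not treat actions
that are themselves being learned.

In this paper, we keep the averaging viewpoint, together with
Dietterich's induction over the task graph, and dispense with the
contraction. Let $e$ be the upper limit of the error in a subtask's
value function, taken separately in each abstract state. We prove that
\[
e\le \max_j P_j e,
\]
where $P_j$ is the discounted transition operator of child $j$.
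Iterating this inequality gives $e=0$. This one argument covers the
discounted and episodic cases, with or without abstraction. It also
allows for the fact that a child's tables and policy change while the
child is running.

The devices involved are classical. Taking upper limits first and then
applying a maximum principle is the method of Barles and Souganidis for
numerical schemes \cite{bs}. We compare an actual call with an ideal one
by replacing one step at a time, in the manner of Lindeberg \cite{lin}.
Our contribution is to combine them into a short, complete proof of
Dietterich's theorem.

\section{The MAXQ Setting}

Let $M$ be a Markov decision problem with finite state set $S$, finitely
many actions, and rewards $R(s'|s,a)$. Either the discount factor
satisfies $\gamma<1$, or $\gamma=1$ and every deterministic stationary
policy is {\it proper}, meaning that it ends the episode with
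probability 1. Define
\[
\rho_m=\gamma^m\sup\Pr(\mbox{the episode has not ended after $m$ actions}),
\]
where the supremum is over all starting states and all ways of acting,
including those that depend on the history.

In both cases $\rho_m\to0$. To see this for $\gamma=1$, begin with the
set of final states, and repeatedly add any state from which every
action can enter the set. If some states were never added, each of them
would have an action that stays among them, which would give an improper
policy. So all states are added. Hence, whatever the agent does, the
episode ends within the next $|S|$ steps with probability at least
$p^{|S|}$, where $p$ is the least positive transition probability.

A {\it task graph} $H$ is a finite rooted DAG whose leaves are primitive
actions and whose other nodes are subtasks $M_i$. Let $S_i$ be the set
of states in which $M_i$ has not terminated; the end of an episode
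terminates every subtask. In a state $s\in S_i$, the subtask chooses a
child $j$ from a nonempty set $A_i(s)$ of primitive actions and
unterminated subtasks. The child runs for $N\ge1$ primitive actions and
returns in a state $s'$. If $s'\in S_i$, then $M_i$ chooses again, and
otherwise it returns. We use the word {\it move} for either a choice of
child or the execution of a primitive action, and we let $t$ count
moves.

Fix an order on the children of each subtask. The {\it recursively
optimal policy} $\pi^*$ and its values are defined from the leaves
upward. For a primitive action $a$, let $V^*_a(s)$ be the expected
reward. For a subtask $M_i$, we extend every function $f$ on $S_i$ by
zero outside $S_i$ and write
\[
P_jf(s)=E\{\gamma^Nf(s')\mid \mbox{$j$ is called in $s$ and follows $\pi^*$}\}.
\]
A call that never returns contributes zero. The optimal values of $M_i$,
given its descendants, satisfy the Bellman equation
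\begin{equation}\label{bellman}
V^*_i(s)=\max_{j\in A_i(s)}\,[V^*_j(s)+C^*(i,s,j)],
\qquad C^*(i,s,j)=P_jV^*_i(s).
\end{equation}
The quantity in brackets is $Q^*(i,s,j)$, and $\pi^*_i(s)$ is its first
maximizer.

MAXQ-Q stores estimates $V_t(a,s)$ for primitive actions and
$C_t(i,s,j)$ for subtasks. From these it computes
\[
Q_t(i,s,j)=V_t(j,s)+C_t(i,s,j),\qquad
V_t(i,s)=\max_{j\in A_i(s)}Q_t(i,s,j),
\]
with $V_t(i,s)=0$ outside $S_i$. The $n$th update of any one stored
entry has the form
\begin{equation}\label{average}
\bar z_n=(1-\alpha_n)\bar z_{n-1}+\alpha_nz_n .
\end{equation}
For $V(a,s)$, the target $z_n$ is the observed reward. For $C(i,s,j)$,
it is $\gamma^NV_t(i,s')$, evaluated when $j$ returns. For any sequence
$z_n$, we call the solution $\bar z_n$ of (\ref{average}) its {\it
average}.

Call $(i,s)$ {\it recurrent} in a run if $M_i$ makes infinitely many
choices in $s$. There are finitely many pairs, so after some time all
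choices are made at recurrent pairs. The assumptions on learning are as
follows.
\begin{itemize}
\item[(A1)] The rate $\alpha_n\ge0$ is fixed by the time the
corresponding call begins. For each entry that is updated infinitely
often, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\item[(A2)] At a recurrent pair $(i,s)$, every child in $A_i(s)$ is
chosen infinitely often.
\item[(A3)] At a recurrent pair $(i,s)$, if $Q_t(i,s,\cdot)$ converges,
then the probability (given the history) of choosing the first maximizer
of the limit tends to 1.
\end{itemize}
Assumptions (A2) and (A3) spell out the {\it ordered GLIE} requirement
of \cite{d99,sjls}: exploration never stops, and the policy converges to
the ordered greedy policy. Section~\ref{further} discusses these
formulations.

We need two elementary facts. The first is the classical scalar result
on Robbins--Monro averages \cite{rm}, which we prove by the usual
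tail-sum argument.

\begin{lemma}\label{avg} {\bf (Averaging)}
On runs where $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, the
following hold for every $\bar z_0$.
\begin{itemize}
\item[(a)] $\limsup\bar z_n\le\limsup z_n$. By symmetry, $z_n\to c$
implies $\bar z_n\to c$. In particular, $\bar z_0$ has no effect in the
limit.
\item[(b)] Let $(\mathcal F_n)$ be a filtration, let $\alpha_n$ be
$\mathcal F_n$-measurable, and let $z_n$ be
$\mathcal F_{n+1}$-measurable and bounded by a constant. Then, with
probability 1, $E\{z_n|\mathcal F_n\}\to c$ implies $\bar z_n\to c$.
\end{itemize}
\end{lemma}

\condition{Proof:} (a) If $z_n\le c$ for large $n$, then eventually
$(\bar z_n-c)^+\le(1-\alpha_n)(\bar z_{n-1}-c)^+$. This tends to zero
because $\sum\alpha_n=\infty$.

(b) By (a) and linearity, we may assume $E\{z_n|\mathcal F_n\}=0$. The
series $\sum\alpha_nz_n$, stopped just before $\sum\alpha_n^2$ exceeds a
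given integer, is an $L^2$-bounded martingale. So the series converges
almost surely where $\sum\alpha_n^2<\infty$. Its tails
$r_n=\sum_{k>n}\alpha_kz_k$ tend to zero, and
\[
\bar z_n+r_n=(1-\alpha_n)(\bar z_{n-1}+r_{n-1})+\alpha_nr_{n-1}.
\]
By (a), $\bar z_n+r_n\to0$. \done

\begin{lemma}\label{maxp} {\bf (Maximum Principle)}
If $e:S_i\to[0,\infty)$ satisfies $e(s)\le\max_{j\in A_i(s)}P_je(s)$ for
all $s\in S_i$, then $e=0$.
\end{lemma}

\condition{Proof:} Let $M_i$ choose a maximizing child in every state,
and iterate the inequality $m$ times. The $m$ calls take at least $m$
primitive actions, and $e$ vanishes once $M_i$ has terminated. Hence
$e\le\rho_m\max e$, which tends to zero. \done

\section{Convergence under State Abstraction}

Consider a taxi that must fetch a passenger and deliver her, as in
\cite{d99}. While it drives to a given landmark, her destination does
not matter, so many states can share one table entry. The five
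conditions below, all due to Dietterich, say when entries may be shared
or omitted.

For each subtask $M_i$, write the state as $s=(x,y)$, where $x$ lists
the variables that $M_i$ retains and $y$ lists the others (possibly
none). The retained variables must suffice to run the subtask: $x$
determines $A_i(s)$, and when a child returns in $(x',y')$, the value
$x'$ determines whether $M_i$ stops. A function or policy on $S_i$ is
{\it abstract} if it depends only on $x$. A hierarchical policy is
abstract if each of its components is.

\condition{Condition 1: Subtask Irrelevance.} The subtask $M_i$ may
ignore $y$ if, whenever its descendants follow a stationary abstract
policy $\pi$, every child $j$ satisfies
\[
P^\pi(x',y',N|x,y,j)=P^\pi(x',N|x,j)\,P^\pi(y'|y,j)
\]
and has a value $V^\pi_j(x,y)$ that does not depend on $y$.

\condition{Condition 2: Leaf Irrelevance.} States in which a primitive
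action $a$ has the same expected reward may share an entry $V(a,\cdot)$.

\condition{Condition 3: Result Distribution Irrelevance.} When
$\gamma=1$, the table $C(i,\cdot,j)$ may ignore variables that do not
affect the distribution $P^\pi(s'|s,j)$ for any abstract policy $\pi$ of
$j$ and its descendants.

\condition{Condition 4: Termination.} If $M_i$ always terminates when
$j$ returns, then $C(i,s,j)$ is taken to be zero and is not stored.

\condition{Condition 5: Shielding.} If every path from the root to $M_i$
contains a subtask that is terminated in $s$, so that $M_i$ is never
executed in $s$, then $C(i,s,\cdot)$ is not stored.

\medskip
The last two conditions have no effect on a run. If we restore an entry
omitted under Condition 4 and initialize it to zero, it stays zero,
because all of its targets are zero. An entry omitted under Condition 5
is never used. We may therefore suppose that all entries are present.
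Two states share an entry of $C(i,\cdot,j)$ only through identifications
permitted by Conditions 1 and 3, possibly several in succession. The
next lemma contains all that we need from these two conditions. Its
statement is essentially the representation step of Dietterich's proof.

\begin{lemma}\label{abs} {\bf (Abstraction)}
For each subtask $M_i$, both $V^*_i$ and $\pi^*_i$ are abstract. If $f$
is an abstract function on $S_i$, then $P_jf$ takes equal values at
states that have the same $x$ or that share an entry of $C(i,\cdot,j)$.
\end{lemma}

\condition{Proof:} By induction, $\pi^*$ is abstract below $M_i$, so
Conditions 1 and 3 apply to it. The number $P_jf(s)$ is determined by
the distribution of $(x',N)$, and by that of $s'$ alone when $\gamma=1$.
This proves the second assertion.

Let $u(s)$ be the largest value of $V_i^*$ on the states of $S_i$ that
have the same $x$ as $s$. By (\ref{bellman}),
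$V^*_i\le\max_j[V^*_j+P_ju]$. The right side is abstract, so it is also
an upper bound for $u$. Subtracting (\ref{bellman}) gives
$u-V^*_i\le\max_jP_j(u-V^*_i)$, and Lemma~\ref{maxp} gives $u=V^*_i$.
Thus $V^*_i$ is abstract, and hence so are $Q^*(i,\cdot,j)$ and
$\pi^*_i$. \done

\begin{theorem}\label{main} {\bf (Convergence of MAXQ-Q \cite{d99})}
Let $H$ use any combination of the five abstractions. Suppose that, with
probability 1, (A1)--(A3) hold and the estimates remain bounded. Then,
with probability 1, at every recurrent pair $(i,s)$,
\[
V_t(i,s)\to V^*_i(s),\qquad
C_t(i,s,j)\to C^*(i,s,j)\quad\mbox{for all $j\in A_i(s)$},
\]
and the probability of choosing $\pi^*_i(s)$ tends to 1.
\end{theorem}

\condition{Proof:} Suppose that a primitive action $a$ is executed
infinitely often in $s$. By Condition 2, every target of the entry
$V(a,s)$ has conditional mean $V^*_a(s)$. So $V_t(a,s)\to V^*_a(s)$ by
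Lemma~\ref{avg}(b). (Here and below, we set $\alpha_n=z_n=0$ on runs
that have no $n$th call.)

Now fix a subtask $M_i$, and assume the theorem for its descendants.

\condition{Step 1: On average, a child behaves as it does under
$\pi^*$.} Consider an entry $C(i,s,j)$ that is updated infinitely often.
Let its $n$th call start in $s_n$, take $N_n$ primitive actions, and
return in $s'_n$ at time $t_n$. We claim that, with probability 1, for
all abstract $f$,
\begin{equation}\label{calls}
\mbox{the average of }\gamma^{N_n}f(s'_n)\mbox{ tends to }P_jf(s).
\end{equation}
By linearity, it suffices to treat the finitely many abstract $f$ with
values in $\{0,1\}$. One null set then serves for all $f$, so we may
later choose $f$ to depend on the run.

Fix $m$. Define functions $W^-$ and $W^+$ of a call as follows. Both
equal $\gamma^Nf(s')$ if $N\le m$. Otherwise, $W^-=0$ and
$W^+=\gamma^m$. Then
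\[
0\le W^-\le\gamma^Nf(s')\le W^+\le1,
\]
and the means of $W^-$ and $W^+$ under $\pi^*$ differ by at most
$\rho_m$. Let $W$ be either one. It is determined by the first
$L=m(h+1)$ moves of the call, where $h$ is the height of $H$.

For $0\le\ell\le L$, let $W_{n,\ell}$ be the mean of $W$ for a call that
starts in $s_n$, copies the first $\ell$ moves of call $n$ with their
outcomes, and follows $\pi^*$ from then on if it has not yet returned.
Thus $W_{n,L}$ is the observed value of $W$. At the other end, $W_{n,0}$
is within $\rho_m$ of $P_jf(s_n)$, which equals $P_jf(s)$ by
Lemma~\ref{abs}.

Fix $\ell<L$. Let $\mathcal F_n$ be the history up to the point where
call $n$ has made $\ell$ moves or has returned, whichever is first.
Since $H$ is acyclic, the calls do not overlap, so
$z_n=W_{n,\ell+1}-W_{n,\ell}$ is $\mathcal F_{n+1}$-measurable. If the
call has returned, or if its next move is a primitive action, then
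$E\{z_n|\mathcal F_n\}=0$. If the next move is a choice, then $z_n=0$
unless that choice departs from $\pi^*$. The conditional probability of
a departure tends to zero by induction, because the choice is made by a
descendant of $M_i$, and eventually at a recurrent pair. Since
$|z_n|\le1$, we have $E\{z_n|\mathcal F_n\}\to0$, and
Lemma~\ref{avg}(b) gives $\bar z_n\to0$.

Summing over $\ell$, we find that the average of $W_{n,L}-W_{n,0}$ tends
to zero. Moreover,
\[
W^-_{n,L}-W^-_{n,0}-\rho_m\;\le\;\gamma^{N_n}f(s'_n)-P_jf(s)
\;\le\;W^+_{n,L}-W^+_{n,0}+\rho_m .
\]
Take averages, apply Lemma~\ref{avg}(a), and let $m\to\infty$. This
proves (\ref{calls}).

\condition{Step 2: The limiting error obeys the maximum principle.}
Fix a run outside the null sets above. For $s\in S_i$, let
\[
e(s)=\max_{\tilde s}\;\limsup_{t\to\infty}\,
|V_t(i,\tilde s)-V^*_i(\tilde s)|,
\]
where $\tilde s$ ranges over the states that have the same $x$ as $s$
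and for which $(i,\tilde s)$ is recurrent. Put $e(s)=0$ if there are
none. The function $e$ is abstract, and it is finite because the
estimates are bounded.

Let $(i,s)$ be recurrent and $j\in A_i(s)$. By (A2), Step 1 applies to
the entry $C(i,s,j)$. For large $n$, either $(i,s'_n)$ is recurrent or
$s'_n\notin S_i$. So, for each choice of sign,
\[
\pm\gamma^{N_n}V_{t_n}(i,s'_n)\le\gamma^{N_n}(e\pm V^*_i)(s'_n)+o(1).
\]
The average of the left side is the stored entry, taken with that sign.
The average of the right side tends to $P_je(s)\pm C^*(i,s,j)$, by
(\ref{calls}) with $f=e\pm V^*_i$. Lemma~\ref{avg}(a) therefore gives
\begin{equation}\label{error}
\limsup_{t\to\infty}|C_t(i,s,j)-C^*(i,s,j)|\le P_je(s).
\end{equation}
Also $V_t(j,s)\to V^*_j(s)$, by (A2) and induction. Maximizing over $j$,
we obtain
\[
\limsup_{t\to\infty}|V_t(i,s)-V^*_i(s)|\le\max_{j\in A_i(s)}P_je(s).
\]
The right side is nonnegative and, by Lemma~\ref{abs}, abstract. Hence
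$e\le\max_jP_je$ on all of $S_i$, and Lemma~\ref{maxp} gives $e=0$. By
(\ref{error}), $C_t\to C^*$ and $Q_t\to Q^*$ at every recurrent pair
$(i,s)$. Assumption (A3) now gives the convergence of the policy, which
completes the induction. \done

Taking no abstractions yields Theorem 1 of \cite{d99} as a special case.
The hypothesis in \cite{d99} that the exploration policy is abstract was
not needed.

\section{Further Results}\label{further}

Boundedness was used only to make $e$ finite. We can remove it by
dividing the errors by their running maximum, a rescaling in the spirit
of Tsitsiklis \cite{tsi}.

\begin{theorem} {\bf (Boundedness Is Unnecessary)}
Theorem~\ref{main} remains true without the assumption that the
estimates are bounded.
\end{theorem}

\condition{Proof:} In Step 2, let $B_t$ be the maximum of 1 and all
errors $|V_\tau(i,s)-V^*_i(s)|$ with $\tau\le t$ and $(i,s)$ recurrent.
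Define $\hat e$ as we defined $e$, but with the error at time $t$
divided by $B_t$. Then $\hat e\le1$. For an entry as in Step 2, let
$D_n$ be the average of $\gamma^{N_n}[V_{t_n}(i,s'_n)-V^*_i(s'_n)]$. By
(\ref{calls}), the entry equals $C^*(i,s,j)+D_n+o(1)$ after $n$ updates.
Since $B_t$ is nondecreasing, for large $n$ we have
\[
\frac{|D_n|}{B_{t_n}}\le(1-\alpha_n)\frac{|D_{n-1}|}{B_{t_{n-1}}}
+\alpha_n\,[\gamma^{N_n}\hat e(s'_n)+o(1)].
\]
Thus (\ref{calls}) gives
$\limsup_t|C_t(i,s,j)-C^*(i,s,j)|/B_t\le P_j\hat e(s)$, and $\hat e=0$
follows as before. But whenever $B_t$ increases, some error equals
$B_t$. So $B_t$ is eventually constant, $e$ is finite, and Step 2
applies. \done

We have made explicit four points that \cite{d99} leaves implicit. In
each case the looser reading would make the theorem false.

\condition{Visited states.} A GLIE policy need not visit every state,
and an entry that is never updated keeps its initial value. The
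conclusion must therefore be restricted to recurrent pairs. If every
pair is recurrent, it holds everywhere.

\condition{Learning rates.} The sums in (A1) run over the updates of one
entry. The constants $\alpha_n(i)$ of \cite{d99} satisfy (A1) when the
$n$th update of each entry of $M_i$ uses $\alpha_n(i)$. Divergence on a
shared clock is not enough. With rates $1/t$, an entry updated only at
times $2,4,8,\ldots$ never forgets its initial value.

\condition{Stopping.} The retained variables must determine when a
subtask stops. Otherwise, in a maze with reward $-1$ per step,
Condition 1 would allow us to discard every variable, and an abstract
policy would have to act identically in all squares.

\condition{Ties.} The order in (A3) resolves ties among the limiting
values. Dietterich's induction needs this too, when it concludes that a
child's behavior converges to its behavior under $\pi^*$. Resolving only
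exact ties among the current estimates is not enough. Suppose that
actions $a$ and $b$ both end the episode with reward 0, that $a$ comes
first, and that their initial estimates are 0 and 1. With
$\alpha_n=1/(n+1)$, the estimate for $b$ stays positive, so the greedy
choice is always $b$, whereas $\pi^*$ chooses $a$. On the other hand,
our proof invokes (A3) only when the limit is $Q^*$. If $Q^*$ has no
ties, it therefore suffices that the probability of choosing a maximizer
of $Q_t$ tends to 1.

\section{Conclusion}

We have derived the convergence of MAXQ-Q from a scalar averaging lemma
and a maximum principle. Apart from equal expected rewards at the
leaves, state abstraction enters the convergence argument only through
Lemma~\ref{abs}. Any other way of sharing completion entries for which
that lemma holds is therefore safe as well, by the same proof.

{\small
\begin{thebibliography}{99}
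\bibitem{jjs} T.~Jaakkola, M.~I. Jordan, and S.~P. Singh, ``On the
convergence of stochastic iterative dynamic programming algorithms,''
{\it Neural Computation}, vol.~6, pp.~1185--1201, 1994.

\bibitem{tsi} J.~N. Tsitsiklis, ``Asynchronous stochastic approximation
and Q-learning,'' {\it Machine Learning}, vol.~16, pp.~185--202, 1994.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, {\it Neuro-Dynamic
Programming}. Athena Scientific, 1996.

\bibitem{d99} T.~G. Dietterich, ``State abstraction in MAXQ hierarchical
reinforcement learning,'' arXiv:cs/9905015, 1999. Also in {\it Advances
in Neural Information Processing Systems 12}.

\bibitem{d00} T.~G. Dietterich, ``Hierarchical reinforcement learning
with the MAXQ value function decomposition,'' {\it Journal of Artificial
Intelligence Research}, vol.~13, pp.~227--303, 2000.

\bibitem{mi} M.~Manenti and A.~Iannelli, ``Convergence and stability of
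Q-learning in hierarchical reinforcement learning,'' arXiv:2511.17351,
2025.

\bibitem{wd} C.~J. C.~H. Watkins and P.~Dayan, ``Q-learning,'' {\it
Machine Learning}, vol.~8, pp.~279--292, 1992.

\bibitem{ra} M.~T. Regehr and A.~Ayoub, ``An elementary proof that
Q-learning converges almost surely,'' arXiv:2108.02827, 2021.

\bibitem{sl} C.~Szepesv\'ari and M.~L. Littman, ``A unified analysis of
value-function-based reinforcement-learning algorithms,'' {\it Neural
Computation}, vol.~11, pp.~2017--2060, 1999.

\bibitem{ky} A.~D. Kara and S.~Y\"uksel, ``Q-learning for stochastic
control under general information structures and non-Markovian
environments,'' arXiv:2311.00123, 2023.

\bibitem{bs} G.~Barles and P.~E. Souganidis, ``Convergence of
approximation schemes for fully nonlinear second order equations,'' {\it
Asymptotic Analysis}, vol.~4, pp.~271--283, 1991.

\bibitem{lin} J.~W. Lindeberg, ``Eine neue Herleitung des
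Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,'' {\it
Mathematische Zeitschrift}, vol.~15, pp.~211--225, 1922.

\bibitem{sjls} S.~Singh, T.~Jaakkola, M.~L. Littman, and
C.~Szepesv\'ari, ``Convergence results for single-step on-policy
reinforcement-learning algorithms,'' {\it Machine Learning}, vol.~38,
pp.~287--308, 2000.

\bibitem{rm} H.~Robbins and S.~Monro, ``A stochastic approximation
method,'' {\it Annals of Mathematical Statistics}, vol.~22,
pp.~400--407, 1951.
\end{thebibliography}
}
\end{document}
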